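# Homophily and neutral agents drive bi-polarization to a tie on rapidly rewiring regular directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Liu and Wu showed that an emergent game decides the stability of bi-polarization among conservative, neutral and liberal agents on a rapidly rewiring directed graph. The payoffs of that game are proportional to mean degrees, and the direction of the links cancels from it. We ask what remains when rewiring preserves all degrees. On undirected regular graphs, the margin between the two camps has no drift. On directed regular graphs, we find that the game returns with its sign reversed.

Start from a graph on $N$ agents with fixed degree and few short cycles, and from two camps with fixed positive shares. Fix a sufficiently small opinion updating probability, and let the number $n_\odot$ of neutral agents satisfy $\sqrt N\ll n_\odot\ll N$. If links between opposite camps break more readily than links within a camp, we prove that both final shares converge in probability to exactly one half. If they break less readily, the larger camp takes almost the whole population. If $n_\odot\ll\sqrt N$, the shares are asymptotically unchanged.

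## 1 Introduction

When a debate splits a population into two camps, one may ask whether the split lasts and where it settles. Wang, Liu and Wu [1] answered the first question for three opinions: conservative $(+)$, neutral $(\odot)$ and liberal $(-)$. In their model, a student copies a teacher unless the two hold opposite extremes. A link between opinions at distance $r$ breaks with probability $K_r$, and one of its ends then finds a new partner. For rare opinion updating they obtain
$$\dot x_\pm=\frac{x_\pm x_\odot}{K_1}\Big(\frac1{f_\odot}-\frac1{f_\pm}\Big),\qquad f=Mx. \tag{1}$$
Here $x$ lists the fractions of the opinions, and the emergent game $M$ has entries $1/K_r$. Given $K_0<K_1$, they show that bi-polarization is stable exactly when $M$ has an internal Nash equilibrium.

Two features of this result motivate our question. First, $f_a$ is proportional to the mean degree of the agents with opinion $a$, so Eq. (1) is driven entirely by differences of degree. Second, the stationary link fractions are symmetric, so direction never enters. Yet attention is limited, and degrees need not be free to change. *If rewiring cannot change anybody's degree, does homophily still move the two camps, and does the direction of the links matter?*

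We keep the opinion rule and the breaking probabilities of [1], and let two broken links exchange their teachers. On an undirected regular graph, the margin between the camps is then a martingale. On a directed regular graph, it acquires a small drift in favour of the camp with the *lower* payoff. The neutral agents act as a catalyst. They survive long enough for this drift to decide the outcome once their number is much larger than $\sqrt N$. For small fixed updating probability and $K_0<K_2$, a vanishing fraction of neutral agents therefore turns two macroscopic camps into a tie, whatever $K_1$ is (Theorem 1).

The opinion rule is the constrained voter model of Vazquez, Krapivsky and Redner [2], whose mean densities are conserved on lattices and on the complete graph [2,3]. Ties are known to arise from contrarians [4], repulsion [5] and latency [6,7], all of which alter the imitation rule. Closest to our result, Nardini, Kozma and Barrat [8] found by a mean-field analysis that rewiring drives the reverse voter model to a tie. Their mechanism is a difference of degrees, which is excluded here. The idea that a weak drift can dominate slow voter fluctuations comes from voter model perturbations [7,9].

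Degree-preserving exchanges were analysed rigorously by Avena et al. [10], for two opinions on undirected graphs and with rewiring that ignores the opinions. Feedback in both directions has been treated rigorously on dense graphs [11–13]. Sparse directed graphs and positive updating probabilities have been studied through closure approximations [14,15]. Our results concern the stochastic process itself, at fixed degree and fixed updating probability, and use no closure. To our knowledge, a tie caused by the direction of the links has not been reported before.

Section 2 defines the model. Section 3 derives the reversed game and determines the final split. Section 4 concludes, and the appendices prove the drift estimate.

## 2 Co-evolutionary model

There are $N$ agents with opinions in $P=\{+,\odot,-\}$. A link $(i,j)$ makes $j$ a teacher of the student $i$. Every agent has exactly $L\ge1$ teachers and $L$ students. Loops and parallel links are allowed and counted with multiplicity.

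Let $x_a$ be the fraction of opinion $a$. Let $d=x_+-x_-$ be the *margin*, and let $n_\odot=Nx_\odot(0)$. Let $\pi_{ab}$ be the fraction of links whose student holds $a$ and whose teacher holds $b$. The row sums and the column sums of $\pi$ both equal $x$. Hence its asymmetry is a single number, the *circulation*
$$J=\pi_{\odot+}-\pi_{+\odot}=\pi_{-\odot}-\pi_{\odot-}=\pi_{+-}-\pi_{-+}. \tag{2}$$

### 2.1 Opinion dynamics

In each step, with probability $\phi\in(0,1)$, a uniformly chosen agent consults one of her $L$ teachers at random. She adopts the teacher's opinion unless one of them holds $+$ and the other holds $-$.

### 2.2 Linking dynamics

Fix $K_0,K_1,K_2\in(0,1)$. The breaking probabilities are $k_{aa}=K_0$, $k_{\pm\odot}=k_{\odot\pm}=K_1$ and $k_{+-}=k_{-+}=K_2$. Put $M_{ab}=1/k_{ab}$ and $\kappa=\min_rK_r$.

With probability $1-\phi$, two links $(i,j)$ and $(i',j')$ are drawn independently and uniformly. Each is marked, independently, with its breaking probability. If both are marked, they are replaced by $(i,j')$ and $(i',j)$.

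We run the steps in continuous time at rate $N/\phi$, which does not affect the final state. Each agent then updates at rate $1$. Two links with breaking probabilities $k$ and $k'$ are exchanged at rate
$$\frac{kk'}{\varepsilon NL},\qquad\text{where }\ \varepsilon=\frac{\phi L}{2(1-\phi)}.$$
The generator is denoted by $\mathcal L$. All limits are taken as $N\to\infty$ with $L$, $K_r$ and $\phi$ fixed, and w.h.p. means with probability tending to one.

**Definition 1.** A sequence of initial graphs has *few short cycles* if, for every fixed $r$ and all large $N$, it has at most $N^{1/4}$ cycles of length at most $r$. Directions are ignored, and loops and double links count as cycles.

The random directed configuration model satisfies each of these bounds w.h.p. We assume nothing about where the opinions are placed.

## 3 A reversed emergent game predicts the final split

We first record what holds at every rewiring speed. We then compute the drift of the margin and follow it until the opinions freeze.

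**Lemma 1.** For every $\phi\in(0,1)$ and every initial state:

1. $\mathcal Lx_\odot=0$ and $\mathcal Ld=2J$.
2. Almost surely $x_\odot$ is absorbed at $0$ or $1$, and neutral consensus has probability $x_\odot(0)$. The total number of opinion changes has mean at most $N^2$, and exceeds $n$ with probability $O(n_\odot/\sqrt n)$. In particular, if $n_\odot=o(\sqrt N)$, then $d(\infty)-d(0)\to0$ in probability.
3. If the graph is instead undirected and $L$-regular at all times, then under any rewiring rule $\mathbb E\,(d(\infty)-d(0))^2\le x_\odot(0)$.

**Proof.** Agents with opinion $a$ adopt a compatible opinion $b\ne a$ at total rate $N\pi_{ab}$. With Eq. (2), this gives part 1. It also shows that the number of neutral agents steps up and down at equal rates.

While this number is neither $0$ nor $N$, some link joins a neutral agent to an extremist, or one exchange creates such a link. The number therefore follows a simple random walk until absorption. Part 2 consists of standard facts about this walk.

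In part 3, $\pi$ is symmetric, so $J=0$. Then $d$ and $x_\odot$ are bounded martingales whose jumps have the same times and absolute sizes. Their total increments have equal variances, and $\operatorname{Var}x_\odot(\infty)\le x_\odot(0)$. $\square$

The game enters through a rescaled population $u$, a symmetric case of Sinkhorn's matrix scaling [16]. Let $\Delta$ be the closed simplex of opinion fractions.

**Lemma 2.** For each $x\in\Delta$ there is a unique $u\ge0$ such that
$$x_a=u_aF_a\quad(a\in P),\qquad F=Mu.$$
It is a smooth function of $x$ on $\Delta$. With $U=\sum_au_a$, we have $\kappa\le U^2\le1$ and $U\le F_a\le U/\kappa$.

**Proof.** The support of $u$ must be that of $x$. On this support, the solutions are the critical points of $\frac12u^{\mathsf T}Mu-\sum_ax_a\log u_a$. This function is strictly convex and coercive in the variables $\log u_a$, so there is exactly one solution.

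The matrix $Q_{ab}=M_{ab}u_b/F_a$ is stochastic and has a positive column, so $-1$ is not an eigenvalue of it. The Jacobian $(I+Q^{\mathsf T})\operatorname{diag}(F)$ of $u\mapsto(u_aF_a)_a$ is therefore invertible, which gives smoothness. The bounds follow from $u^{\mathsf T}Mu=1$ and $1\le M_{ab}\le1/\kappa$. $\square$

Define
$$\pi^*_{ab}=u_aM_{ab}u_b=x_aQ_{ab},\qquad\gamma^*=U\big(K_1(u_++u_-)+K_2u_\odot\big),$$
$$J^\circ(x)=\frac{\varepsilon}{L}\,\frac{u_+u_\odot u_-}{K_1K_2\gamma^*}\Big(\frac1{F_+}-\frac1{F_-}\Big). \tag{3}$$
Direct calculation gives
$$F_+-F_-=\Big(\frac1{K_0}-\frac1{K_2}\Big)(u_+-u_-),\qquad d=(u_+-u_-)\Big(\frac{u_++u_-}{K_0}+\frac{u_\odot}{K_1}\Big).$$
Hence
$$J^\circ(x)=-\varepsilon\Big(\frac1{K_0}-\frac1{K_2}\Big)g(x)\,x_+x_\odot x_-\,d, \tag{4}$$
where $g$ is smooth, strictly positive on $\Delta$, and independent of $\varepsilon$.

Let $\tau$ be the first time at which fewer than $N^{1/3}$ agents are neutral, or $N^3$ if that is earlier.

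**Lemma 3.** There are $C,\varepsilon_0>0$, depending only on $L$ and the $K_r$, with the following property. Fix $\varepsilon\le\varepsilon_0$, and let the initial graphs have few short cycles. Then w.h.p. $\int_0^{1\wedge\tau}|J|\,\mathrm dt\le C\varepsilon$, and, uniformly for $1\le t<\tau$,
$$|\pi_{\odot\pm}-\pi^*_{\odot\pm}|\le C\varepsilon x_\odot, \tag{5}$$
$$|J-J^\circ(x)|\le x_\odot\big(C\varepsilon^2|d|+C\varepsilon e^{-t}+o(1)\big). \tag{6}$$

The proof is given in Appendices A and B.

**Remark 1.** The matrix $\pi^*$ is symmetric. Thus taking $\phi\to0$ first, as in [1], leaves no drift at all. In Eq. (6), the factor $x_\odot$ lets us follow a vanishing fraction of neutral agents. The factor $|d|$ yields an exact tie at fixed $\phi$.

**Theorem 1.** Fix $L\ge1$, breaking probabilities with $K_0<K_2$, and $\delta\in(0,\frac12)$. There is $\phi_0>0$, depending on these parameters, such that the following holds for each fixed $\phi\in(0,\phi_0)$.

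Let the initial graphs have few short cycles, let $x_+(0),x_-(0)\ge\delta$, and let $n_\odot/\sqrt N\to\infty$. Then for every $\xi>0$,
$$\mathbb P\big(|d(\infty)|>\xi\big)\le2\delta\,x_\odot(0)+o(1).$$
In particular, if also $n_\odot=o(N)$, then
$$\big(x_+(\infty),x_\odot(\infty),x_-(\infty)\big)\to\big(\tfrac12,0,\tfrac12\big)\quad\text{in probability.}$$

**Theorem 2.** Fix $L\ge1$, breaking probabilities with $K_0>K_2$, and $\delta\in(0,\frac12)$. There is $\phi_0>0$, depending on these parameters, such that the following holds for each fixed $\phi\in(0,\phi_0)$.

Let the initial graphs have few short cycles, let $|d(0)|\ge\delta$, and let $\sqrt N\ll n_\odot\ll N$. Then w.h.p. the initially larger camp ends with a share of at least $1-\delta$.

We use Freedman's inequality [17] in its continuous-time form. A martingale with jumps at most $b$ and predictable quadratic variation at most $v$ moves by more than $y$ with probability at most $2\exp(-y^2/(2v+2by))$.

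**Proof of Theorems 1 and 2.** Below, $C$ is independent of $\delta$ and $\varepsilon$, while $c>0$ may depend on $\delta$. We take $\varepsilon$ small in terms of $\delta$.

*A change of clock.* Put $\ell(t)=\int_0^tx_\odot\,\mathrm ds\le t$. Opinions change at rate at most $2N$ per unit of $\ell$. By Freedman's inequality, w.h.p. the martingale parts of $d$ and $x_\odot$ oscillate by at most $N^{-1/3}$ on every $\ell$-interval of length at most one in $[0,N^3]$.

Let $\mathcal E$ be the event that $x_\odot$ never exceeds $1-\delta$. We claim that on $\mathcal E$, outside an event of probability $o(1)$,
$$\tau<N^3,\qquad\ell(\tau)\to\infty,\qquad d(\infty)-d(\tau)=o(1). \tag{7}$$
By Lemma 2, $\pi^*_{\odot+}+\pi^*_{\odot-}\ge\kappa^2x_\odot(1-x_\odot)$. So opinions change at rate at least $1$ while $1\le t<\tau$, $x_\odot\le1-\delta$ and Eq. (5) holds. The expected number of changes is at most $N^2$, and Markov's inequality gives the first claim.

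For fixed $\Lambda$, Doob's inequality bounds the probability that $x_\odot$ halves before $\ell=\Lambda$ by $8\Lambda N/n_\odot^2=o(1)$. This gives the second claim. By Lemma 1, fewer than $N^{1/3}$ neutral agents cause w.h.p. at most $N^{3/4}$ further changes, which gives the third.

*The case $K_0<K_2$.* Lemma 3 gives $|d(t)-d(0)|\le C\varepsilon$ for $t\le1$. For $1\le t<\tau$, as long as $x_\pm\ge\delta/4$, Eqs. (4) and (6) show that the drift of $d$ per unit of $\ell$ has the form
$$-\alpha d+\zeta,\qquad\alpha\ge c\varepsilon,\qquad|\zeta|\le C\varepsilon e^{-\ell}+o(1).$$
Apply variation of constants pathwise, integrating the martingale term by parts on unit intervals. With $\ell_1=\ell(1)$, this gives
$$|d|\le\big(|d(0)|+C\varepsilon\big)e^{-c\varepsilon(\ell-\ell_1)}+o(1). \tag{8}$$

We check that $x_\pm\ge\delta/4$ persists on $\mathcal E$, using $\min x_\pm=(1-x_\odot-|d|)/2$. Choose a constant $\Lambda$ such that the right side of Eq. (8) is at most $\delta/4$ for $\ell\ge\Lambda$. For $\ell\le\Lambda$ we have $x_\odot=x_\odot(0)+o(1)$, so $\min x_\pm\ge\delta-C\varepsilon-o(1)>\delta/3$. For $\ell\ge\Lambda$ we have $\min x_\pm\ge3\delta/8$.

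Thus Eq. (8) holds until $\tau$, and Eq. (7) gives $d(\infty)=o(1)$ on $\mathcal E$. Outside $\mathcal E$, a nonzero final margin requires the martingale $x_\odot$ to exceed $1-\delta$ and then return to $0$. This has probability at most $\delta x_\odot(0)/(1-\delta)$. Together with Lemma 1, this proves Theorem 1.

*The case $K_0>K_2$.* By symmetry, assume $d(0)\ge\delta$. Since $n_\odot=o(N)$, the maximal inequality gives $\sup_tx_\odot=o(1)$ w.h.p. In particular, $\mathcal E$ holds.

While $1\le t<\tau$ and $\delta/2\le d\le1-\delta/2$, the drift per unit of $\ell$ is at least $2c\varepsilon-C\varepsilon e^{-\ell}$. During a stay of $\ell$-length $y$ in this range, $d$ therefore increases by at least $c\varepsilon y-C\varepsilon$. It loses at most $C\varepsilon$ before time $1$.

For small $\varepsilon$, it follows that $d$ never falls to $\delta/2$ and reaches $1-\delta/2$ within bounded $\ell$-time. It then stays above $1-\delta$ until $\tau$. Eq. (7) completes the proof. $\square$

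**Remark 2.** If $K_0=K_2$, no rate distinguishes $+$ from $-$. Each extremist then inherits her opinion along a genealogy that is independent of the initial signs. If these signs are shuffled uniformly among the initial extremists, then $\mathbb E\,d(\infty)=d(0)$. Together with Theorem 2, this shows that $K_0<K_2$ is also necessary for the conclusion of Theorem 1.

**Why is the game reversed?** In Eq. (1), an extreme opinion grows when its payoff exceeds the neutral payoff. In Eq. (3), the two extreme opinions are compared with each other, and the one with the lower payoff grows. For $K_0<K_2$, the restriction of $M$ to $\{+,-\}$ is a coordination game. Its mixed Nash equilibrium is the tie, which repels the replicator dynamics but attracts our process.

The reason can be read from a single link between opposite camps. The minority has the lower payoff $F_a$, and hence the larger fraction $Q_{a\odot}$ of neutral teachers. Its members turn neutral more often. The teacher on our link can be converted by any of her $L$ teachers, but the student only by the remaining $L-1$.

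Links from majority students to minority teachers therefore disappear slightly faster than the opposite links. By Eq. (2), the minority then has more neutral students than neutral teachers, so it recruits more agents than it loses. On an undirected graph the two ends of a link play the same role, and the effect vanishes.

The three triples $(K_0,K_1,K_2)$ used to illustrate the stability criterion in [1] are $(0.2,0.6,0.3)$, $(0.2,0.3,0.6)$ and $(0.2,0.3,0.9)$. Only the first gives an internal Nash equilibrium of the three-strategy game. All three have $K_0<K_2$, so with degree-preserving exchanges Theorem 1 applies to each of them.

## 4 Conclusions

Fixing the degrees removes the force found in [1] and exposes a second one, which needs both directed links and a positive updating probability. This force is only of order $\phi$, but in the setting of Theorem 1 it erases the initial margin completely. Lemma 1 shows that $\sqrt N$ is the threshold scale for the number of neutral agents. It also shows that on undirected regular graphs, $o(N)$ neutral agents cannot change the limiting split.

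Our proofs require $\phi$ to be small, by an amount that depends on $\delta$. They concern degree-preserving exchanges and do not contradict the criterion of [1] for its own linking rule. We leave open whether the tie attracts for every $\phi\in(0,1)$, and whether the smaller camp in Theorem 2 dies out completely.

## Appendix A. Equations for the local statistics

### Shapes

A *shape* $T$ is a finite oriented tree with at least one edge and with all in- and out-degrees at most $L$. It has $|T|$ vertices. A *copy* of $T$ maps vertices to agents and edges to links, preserving incidence and direction. Distinct outgoing edges at a vertex must go to distinct links, and so must distinct incoming edges.

Let $\mu_T$ be the law on $P^T$ of the opinions in a uniformly chosen copy. By regularity, all copies of a subtree have equally many extensions to $T$. So these laws are consistent under restriction, and every vertex has law $x$. For a single edge, $\mu_T=\pi$.

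Given $z\in(0,1]$ and a signed measure $\lambda$ on $P^T$, write $|\lambda|$ for its $\ell^1$ norm and put
$$\|\lambda\|=\max\Big(|\lambda|,\ z^{-1}\max_{v\in T}|\lambda\mathbf 1_v|\Big),$$
where $\mathbf 1_v$ indicates that $v$ is neutral. Taking marginals does not increase this norm, and $\|\lambda\otimes\lambda'\|\le\|\lambda\|\,\|\lambda'\|$. Also $\|\mu_T\|=\max(1,x_\odot/z)$. On a finite family of measures we use the maximum of the norms.

### The linking term

Put $\beta_{ab}=k_{ab}\pi_{ab}$, with row sums $\beta_{a\cdot}$, column sums $\beta_{\cdot b}$ and total $\beta\in[\kappa,1]$. An edge $e$ of $T$ has a breaking probability $k_e$, which is a function on $P^T$. Deleting $e$ leaves two parts $T_1$ and $T_2$. Define
$$R_T=\sum_{e\in T}\Big((k_e\mu_T)|_{T_1}\otimes(k_e\mu_T)|_{T_2}-\beta k_e\mu_T\Big), \tag{A1}$$
where $|_{T_i}$ denotes the marginal. The factor $(k_e\mu_T)|_{T_i}$ depends only on $\mu_{T_i\cup e}$. For a single edge,
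$$R_{ab}=\beta_{a\cdot}\beta_{\cdot b}-\beta\beta_{ab},$$
and this matrix has zero row and column sums.

If $e$ has a leaf $v$ as an end, its term in Eq. (A1) is $G_{\pi,v}\mu_T$, where
$$G_{\sigma,v}\lambda=(k_e\lambda)|_{T-v}\otimes(k_e\sigma)|_v-\Big(\sum_{a,b}k_{ab}\sigma_{ab}\Big)k_e\lambda.$$
Here the matrix $\sigma$ is placed on $e$. For $\sigma\ge0$, this is the forward generator of a Markov chain that resamples the opinion at $v$. For all $\sigma$,
$$\|G_{\sigma,v}\lambda\|\le2\big(|\sigma|\,\|\lambda\|+\|\sigma\|\,|\lambda|\big). \tag{A2}$$

### The opinion term

Let $\mathcal C_{vv'}$ push a measure forward under the update in which $v$ consults $v'$. Let $o_v$ be the out-degree of $v$ in $T$. If $o_v<L$, let $T^v$ be $T$ with a new teacher $v^*$ attached to $v$. Define
$$V_T=\frac1L\sum_{(v,v')\in T}(\mathcal C_{vv'}\mu_T-\mu_T)+\sum_{v:\,o_v<L}\Big(1-\frac{o_v}L\Big)\big((\mathcal C_{vv^*}\mu_{T^v})|_T-\mu_T\big).$$
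After such an update, $v$ is neutral exactly when the consulted vertex is. So $\mathcal C_{vv'}$ does not increase $\|\cdot\|$. Thus $V_T$ is a linear function, of norm at most $2|T|$, of the laws of shapes with at most $|T|+1$ vertices.

**Lemma 4.** Fix $\varepsilon$ and a shape $T$, and let the initial graphs have few short cycles. Let $\tilde\mu(s)$ be the average of $\mu$ over $[s-N^{-1/20},s]$. W.h.p. the following holds uniformly over $t<\tau$ and $s\in[t-\log N-1,t]$ with $s\ge N^{-1/20}$.

With $z=x_\odot(t)$, we have $x_\odot(s)=(1+o(1))z$ and $\|\tilde\mu_T(s)-\mu_T(s)\|=o(1)$. For almost every such $s$,
$$\frac{\mathrm d}{\mathrm ds}\tilde\mu_T=\varepsilon^{-1}R_T(\tilde\mu)+V_T(\tilde\mu)+o(1)\quad\text{in the norm }\|\cdot\|. \tag{A3}$$

**Proof.** Constants in this proof may depend on $T$ and $\varepsilon$.

*Short cycles stay rare.* Let $Z$ count the cycles of length at most $r=4|T|$. An exchange changes $Z$ by $O(1)$. It can create such a cycle only if its two links are within distance $r$, or if both already lie on such cycles.

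While $Z\le2N^{1/4}$, upward jumps therefore have rate $O(1)$, and downward jumps have rate at least $cZ$. So $e^Z$ is a supermartingale while $N^{1/4}\le Z\le2N^{1/4}$. Each excursion above $N^{1/4}$ reaches $2N^{1/4}$ with probability $O(e^{-N^{1/4}})$. The expected number of excursions up to time $N^3$ is $O(N^3)$. Hence w.h.p. $Z\le2N^{1/4}$ throughout.

*The drift.* On copies that are injective on vertices, opinion updates contribute exactly as in $V_T$. There are $O(Z)$ other copies.

Next consider two links whose neighbourhoods of radius $|T|$ are disjoint trees. Exchanging them destroys the copies through either link. It creates the copies obtained by choosing an edge $e$ of $T$ and joining a copy of its student side at one link to a copy of its teacher side at the other.

Let $c_1,c_2$ be the numbers of copies of these two sides at a given link, so that $T$ has $NLc_1c_2$ copies. Summed over all ordered pairs of links, the creation rate is
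$$\frac1{\varepsilon NL}\big(NLc_1(k_e\mu_T)|_{T_1}\big)\otimes\big(NLc_2(k_e\mu_T)|_{T_2}\big).$$
The destruction rate of a copy through $e$ is $\beta k_e/\varepsilon$. The pairs of links that we excluded have total rate $O(1+Z)$, and each affects $O(1)$ copies. Therefore
$$\mathcal L\mu_T=\varepsilon^{-1}R_T+V_T+O\big((1+Z)/N\big).$$
Since $z\ge N^{-2/3}$, the error has norm $O(N^{-1/12})$.

*The fluctuations.* Start at an integer time before $\tau$, with $m\ge N^{1/3}$ neutral agents. Until their number doubles, it jumps by $O(1)$ at rate $O(m)$. The same holds for $N\mu_T(\omega)$ whenever the pattern $\omega$ contains $\odot$, because only events near a neutral agent can change it.

By Freedman's inequality, the martingale parts of these quantities move by at most $m^{2/3}$ during the next $\log N+3$ time units, except with probability $O(\exp(-cm^{1/3}/\log N))$. For the other patterns, replace $m$ by $N$. A union bound covers all starting times.

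Thus $x_\odot(s)=(1+o(1))z$, and the martingale increments of $\mu_T$ have norm $O(N^{-1/9})$. The drift has bounded norm, so $\mu_T$ varies by $o(1)$ over the averaging interval. Finally,
$$\frac{\mathrm d}{\mathrm ds}\tilde\mu_T(s)=N^{1/20}\big(\mu_T(s)-\mu_T(s-N^{-1/20})\big).$$
The maps $R_T$ and $V_T$ are Lipschitz on sets bounded in $\|\cdot\|$, uniformly in $z$. Eq. (A3) follows. $\square$

## Appendix B. Proof of Lemma 3

By a diagonal argument, we may work on one event of probability $1-o(1)$ on which Lemma 4 holds for each fixed shape. We use the averaged laws, which are again consistent probability measures, and drop the tildes. Constants $c,C$ depend only on $L$ and the $K_r$, and $\varepsilon$ is small in terms of them.

Fix $1\le t<\tau$, and put $z=x_\odot(t)$ and $t_0=\max(1,t-\log N)$. Taking marginals in Eq. (A3) gives $\dot d=2J+o(1)$ and $\dot x_\odot=o(z)$.

### Step 1: linear stability of the stars

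A *star* is a shape with a centre that meets every edge. It has at most $n_0=2L+1$ vertices. For a single edge, either end can serve as the centre. Collect the laws of all stars in a vector $w$. Their linking term is $\mathcal B(w,w)$, where
$$\mathcal B(w,w')_T=\sum_{v\ne\text{centre}}G_{\sigma,v}w'_T$$
and $\sigma$ is the single-edge component of $w$.

Let $w^*(x)$ give the centre law $x$ and, when the centre holds $a$, give the leaves independent opinions with law $Q_{a\cdot}$. Its single-edge component is $\pi^*$. The chain $G_{\pi^*,v}$ resamples $v$ at rate $U^2k_e\ge\kappa^2$ from the law $\hat u=u/U$. Its stationary law is $Q_{a\cdot}$, so $\mathcal B(w^*,w^*)=0$.

Put $\mathcal A(x)\lambda=\mathcal B(w^*,\lambda)+\mathcal B(\lambda,w^*)$. Its single-edge component does not depend on the choice of centre. Let $\mathcal X$ be the space of families with zero centre marginals, where both marginals must vanish for the single edge. This space is invariant under $\mathcal A(x)$. We claim that solutions of $\varepsilon\dot\lambda=\mathcal A(x(s))\lambda$ in $\mathcal X$ satisfy
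$$\|\lambda(s)\|\le Ce^{-c(s-s')/\varepsilon}\|\lambda(s')\|\qquad(s\ge s'). \tag{B1}$$

The single-edge component $\sigma$ of $\lambda$ obeys
$$\varepsilon\dot\sigma=-U^2\,\Pi(k\sigma),\qquad\Pi y=(I-\hat u\mathbf 1^{\mathsf T})\,y\,(I-\mathbf 1\hat u^{\mathsf T}),$$
where $k\sigma$ is the entrywise product. If $u>0$, then $\Pi$ is the orthogonal projection onto the matrices with zero marginals, for the inner product $\sum y_{ab}y'_{ab}/(u_au_b)$. On these matrices, the eigenvalues of $\sigma\mapsto-U^2\Pi(k\sigma)$ are thus real and at most $-\kappa^2$. By continuity, this holds for every $x\in\Delta$.

The Lyapunov equation therefore gives a quadratic Lyapunov function that is smooth in $x$ on the compact set $\Delta$. Since $|\dot x|\le C$, the norm $|\sigma|$ decays at rate $c/\varepsilon$, up to a constant factor.

For any star,
$$\varepsilon\dot\lambda_T=\sum_vG_{\pi^*,v}\lambda_T+\sum_vG_{\sigma,v}w^*_T.$$
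The first sum fixes the centre and refreshes every leaf from a common law at rate at least $\kappa^2$. By coupling, it contracts measures with zero centre marginal exponentially, separately for each opinion of the centre. The second sum has $\ell^1$ norm at most $C|\sigma|$, and at most $Cz|\sigma|$ on patterns with a neutral centre.

This gives the required decay of $|\lambda_T|$, and of $z^{-1}|\lambda_T\mathbf 1_v|$ when $v$ is the centre. Using both centres of the single edge gives the decay of $\|\sigma\|$. Finally, for a leaf $v$,
$$\varepsilon\frac{\mathrm d}{\mathrm ds}|\lambda_T\mathbf 1_v|\le-\kappa^2|\lambda_T\mathbf 1_v|+Cz\big(|\lambda_T|+\|\sigma\|\big).$$
This proves Eq. (B1).

### Step 2: the stars are close to equilibrium

Put $\rho=w-w^*(x)\in\mathcal X$. We first show that $|\rho|$ is below any prescribed constant on $[t_0-\frac14,t]$, if $\varepsilon$ is small and $N$ is large.

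Otherwise, take counterexamples with $\varepsilon\to0$ and rescale time by $\varepsilon$. By the Arzelà–Ascoli theorem, we obtain a solution of $\dot w=\mathcal B(w,w)$ on $(-\infty,0]$. It consists of probability measures with a constant marginal $x$, and $w(0)\ne w^*(x)$.

Restrict attention to the support of $x$. From $\dot\pi_{ab}\ge\kappa^2x_ax_b-\pi_{ab}$ we get $\pi_{ab}\ge\kappa^2x_ax_b$. Since $R$ has zero marginals, the relative entropy $\mathcal H=\sum\pi_{ab}\log(\pi_{ab}/\pi^*_{ab})$ satisfies
$$\dot{\mathcal H}=-\sum_{a,b}(\beta_{a\cdot}\beta_{\cdot b}-\beta\beta_{ab})\log\frac{\beta_{a\cdot}\beta_{\cdot b}}{\beta\beta_{ab}}\le0.$$
Equality forces $\log(\pi_{ab}/\pi^*_{ab})$ to be a function of $a$ plus a function of $b$. Then $\sum(\pi_{ab}-\pi^*_{ab})\log(\pi_{ab}/\pi^*_{ab})=0$, so $\pi=\pi^*$.

If $\mathcal H(0)>0$, compactness bounds $\dot{\mathcal H}$ away from zero at all negative times. This is impossible because $\mathcal H$ is bounded. The same argument applies at every time, so $\pi\equiv\pi^*$. The coupling of Step 1 then gives $w\equiv w^*$, a contradiction.

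We return to the actual process, for which
$$\varepsilon\dot\rho=\mathcal A(x)\rho+\mathcal B(\rho,\rho)+\varepsilon W,\qquad W=V-\frac{\mathrm d}{\mathrm ds}w^*(x)+o(1). \tag{B2}$$
Here $W\in\mathcal X$, because all the other terms are. Every entry of $w^*$ that involves $\odot$ is $x_\odot$ times a smooth function. In the coordinates $(d,x_\odot)$, we therefore have $\|\partial_dw^*\|\le C$ and $\|\partial_{x_\odot}w^*\|\le C/z$. Hence
$$\Big\|\frac{\mathrm d}{\mathrm ds}w^*(x)\Big\|\le C|J|+o(1),\qquad\|W\|\le C.$$
By Eq. (A2), $\|\mathcal B(\rho,\rho)\|\le C|\rho|\,\|\rho\|$, and we have shown that $|\rho|$ is small. Starting at $t_0-\frac14$, where $\|\rho\|\le C$, Eq. (B1) and Gronwall's inequality give
$$\|\rho\|\le C\varepsilon\quad\text{on }[t_0,t]. \tag{B3}$$
This proves Eq. (5).

### Step 3: every asymmetry is controlled by the margin

Let $\theta$ interchange $+$ and $-$, and write $\bar\lambda=\lambda-\theta\lambda$. The maps $R$, $V$ and $\mathcal B$ commute with $\theta$, and $\theta w^*(x)=w^*(\theta x)$. In particular, $\|\overline{w^*}\|\le C|d|$. Also $|J|\le|\bar\pi|$ by Eq. (2).

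For a path of measures or numbers, put
$$[\lambda]=\sup_{t_0\le s\le t}e^{s-t}\|\lambda(s)\|,$$
with the absolute value as the norm for numbers. Write $\eta$ for a quantity of the form $e^{-t}+o(1)$, so that $e^{t_0-t}\le3\eta$. We use the elementary comparison
$$y\ge0,\quad\dot y\le-\alpha y+q,\quad\alpha\ge2\quad\Longrightarrow\quad[y]\le e^{t_0-t}y(t_0)+2[q]/\alpha. \tag{B4}$$

Let $D_n$ be the maximum of $[d]$ and of all $[\bar\mu_T]$ with $|T|\le n$. Then $[d]=D_1\le D_2\le\dots\le3$.

*Stars.* Subtracting from Eq. (B2) its image under $\theta$ gives
$$\varepsilon\dot{\bar\rho}=\mathcal A(x)\bar\rho+\big(\mathcal A(x)-\mathcal A(\theta x)\big)\theta\rho+\mathcal B(\bar\rho,\rho)+\mathcal B(\theta\rho,\bar\rho)+\varepsilon\bar W.$$
We have $\|\bar\rho\|\le\|\bar w\|+C|d|$ and $[\bar W]\le CD_{n_0+1}+o(1)$. By Eq. (B3), the last four terms therefore have $[\cdot]$-norm at most $C\varepsilon D_{n_0+1}+o(1)$. Eq. (B1) yields
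$$[\bar\rho]\le C\varepsilon D_{n_0+1}+C\eta,\qquad[\bar w]\le CD_1+C\varepsilon D_{n_0+1}+C\eta. \tag{B5}$$

*Other shapes.* Let $T$ have $n$ vertices and $j\ge1$ inner edges, meaning edges that meet no leaf. It has $j+1$ inner vertices, so $n\le4Lj$. Since $\beta$ and $k_e$ are invariant under $\theta$, Eq. (A3) gives
$$\varepsilon\dot{\bar\mu}_T=\sum_{v\text{ leaf}}G_{\pi,v}\bar\mu_T-\sum_{e\text{ inner}}\beta k_e\bar\mu_T+\Xi.$$
Apart from an $o(1)$ error, $\Xi$ has three parts:

- The terms $G_{\bar\pi,v}\theta\mu_T$ at the leaves. Each has $[\cdot]$-norm at most $CD_2$.
- The differences of the tensor products at the inner edges. Their factors involve shapes with at most $n-1$ vertices, so each has $[\cdot]$-norm at most $CD_{n-1}$.
- The term $\varepsilon V_T(\bar\mu)$, whose $[\cdot]$-norm is at most $2n\varepsilon D_{n+1}$.

Thus $[\Xi]\le Cn(D_{n-1}+\varepsilon D_{n+1})+o(1)$.

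The Markov generators $G_{\pi,v}$ cannot make the $\ell^1$ norm grow. Multiplication by $\mathbf 1_v$ commutes with all of them except the one at $v$, which makes $v$ neutral at rate at most $2z$. Hence, for every vertex $v$,
$$\varepsilon\frac{\mathrm d}{\mathrm ds}|\bar\mu_T|\le-\kappa^2j|\bar\mu_T|+\|\Xi\|,$$
$$\varepsilon\frac{\mathrm d}{\mathrm ds}|\bar\mu_T\mathbf 1_v|\le-\kappa^2j|\bar\mu_T\mathbf 1_v|+2z|\bar\mu_T|+z\|\Xi\|.$$
Apply Eq. (B4) to these inequalities in turn, use $n/j\le4L$, and combine with Eq. (B5). We obtain
$$D_n\le C_1D_{n-1}+C_1\varepsilon D_{n+n_0}+C_1\eta\qquad(n\ge2),$$
with $C_1\ge1$ independent of $n$.

*Closing the hierarchy.* The number $\Sigma=\sup_{n\ge1}D_n(4C_1)^{1-n}$ is finite, and
$$\Sigma\le[d]+\tfrac14\Sigma+C_1(4C_1)^{n_0}\varepsilon\Sigma+C_1\eta.$$
The $o(1)$ errors depend on $n$. This is harmless, because $D_n\le3$ makes the terms with large $n$ uniformly negligible. For small $\varepsilon$ we get $\Sigma\le2[d]+C\eta$. Therefore
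$$D_{n_0+1}\le C([d]+\eta),\qquad[\bar\rho]\le C(\varepsilon[d]+\eta). \tag{B6}$$

### Step 4: the circulation

Put $p_a=(\beta_{a\cdot}+\beta_{\cdot a})/2$. Eq. (2) gives $\beta_{\pm\cdot}-\beta_{\cdot\pm}=\pm(K_2-K_1)J$. Hence the linking term of $J$ is
$$R_{+-}-R_{-+}=(K_2-K_1)(p_++p_-)J-K_2\beta J=-\gamma J,$$
where $\gamma=K_1(p_++p_-)+K_2p_\odot\ge\kappa^2$.

Now write $J=\frac12(\pi_{\odot+}-\pi_{+\odot}+\pi_{-\odot}-\pi_{\odot-})$, and let $\Gamma(w)$ be the same combination of the entries of $V$ for the single edge. This is a function of $w$ because all shapes with three vertices are stars. Then
$$\dot J=-\gamma J/\varepsilon+\Gamma(w)+o(z). \tag{B7}$$
The functional $\Gamma$ is linear, with $|\Gamma(\lambda)|\le Cz\|\lambda\|$ and $\Gamma(\theta\lambda)=-\Gamma(\lambda)$. So $\Gamma(w)=\Gamma(w^*)+\frac12\Gamma(\bar\rho)$.

At $w^*$, the matrix $V$ has zero row and column sums because $\pi^*$ is symmetric. Thus $\Gamma(w^*)=V_{+-}-V_{-+}$. Counting the updates of the teacher and of the student gives
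$$V_{+-}=\Big(2-\frac1L\Big)x_\odot Q_{\odot+}Q_{\odot-}-\pi^*_{+-}\Big(Q_{-\odot}+\Big(1-\frac1L\Big)Q_{+\odot}\Big).$$
The formula for $V_{-+}$ follows by interchanging $+$ and $-$. Hence
$$\Gamma(w^*)=\frac1L\pi^*_{+-}(Q_{+\odot}-Q_{-\odot})=\frac{\gamma^*}{\varepsilon}J^\circ(x).$$

The error $Y=J-J^\circ(x)$ therefore satisfies
$$\dot Y=-\frac\gamma\varepsilon Y+\Big(1-\frac\gamma{\gamma^*}\Big)\Gamma(w^*)+\frac12\Gamma(\bar\rho)-\frac{\mathrm d}{\mathrm ds}J^\circ(x)+o(z).$$
By Eq. (B3), $|\gamma-\gamma^*|\le C\varepsilon$ and $|Y(t_0)|\le C\varepsilon z$. By Eq. (4), $|\Gamma(w^*)|\le Cz|d|$ and $|\frac{\mathrm d}{\mathrm ds}J^\circ|\le C\varepsilon z|J|+o(z)$. Since $[J]\le D_2$, Eqs. (B4) and (B6) give
$$[Y]\le C\varepsilon z(\varepsilon[d]+\eta). \tag{B8}$$

In particular, $[J]\le C\varepsilon([d]+\eta)$. Integrating $\dot d=2J+o(1)$ backwards from $t$ gives $[d]\le|d(t)|+2[J]+o(1)$. Hence $[d]\le2|d(t)|+C\eta$, and Eq. (B8) becomes Eq. (6). By Lemma 4, undoing the time average changes the left sides of Eqs. (5) and (6) by only $o(z)$.

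Finally, Eq. (B7) also holds on $[N^{-1/20},1\wedge\tau)$. There $\gamma\ge\kappa^2$, $|\Gamma(w)|\le C$ and $|J|\le1$. Integrating gives $\int_0^{1\wedge\tau}|J|\,\mathrm dt\le C\varepsilon$ for large $N$. $\square$

## References

[1] Y. Wang, Y. Liu, B. Wu. The stability of bi-polarization on dynamical directed graphs: an emergent game perspective. arXiv:2507.08449.

[2] F. Vazquez, P. L. Krapivsky, S. Redner. Constrained opinion dynamics: freezing and slow evolution. *J. Phys. A* 36 (2003), L61.

[3] F. Vazquez, S. Redner. Ultimate fate of constrained voters. *J. Phys. A* 37 (2004), 8479.

[4] S. Galam. Contrarian deterministic effects on opinion dynamics: "the hung elections scenario". *Physica A* 333 (2004), 453.

[5] S. M. Krause, F. Weyhausen-Brinkmann, S. Bornholdt. Repulsion in controversial debate drives public opinion into fifty-fifty stalemate. arXiv:1909.06483.

[6] R. Lambiotte, J. Saramäki, V. D. Blondel. Dynamics of latent voters. *Phys. Rev. E* 79 (2009), 046107.

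[7] R. Huo, R. Durrett. Latent voter model on locally tree-like random graphs. *Stochastic Process. Appl.* 128 (2018), 1590.

[8] C. Nardini, B. Kozma, A. Barrat. Who's talking first? Consensus or lack thereof in coevolving opinion formation models. *Phys. Rev. Lett.* 100 (2008), 158701.

[9] J. T. Cox, R. Durrett, E. A. Perkins. *Voter model perturbations and reaction diffusion equations.* Astérisque 349 (2013).

[10] L. Avena, R. Baldasso, R. S. Hazra, F. den Hollander, M. Quattropani. The voter model on random regular graphs with random rewiring. arXiv:2501.08703.

[11] R. Basu, A. Sly. Evolving voter model on dense random graphs. arXiv:1501.03134.

[12] S. Baldassarri, P. Braunsteins, F. den Hollander, M. Mandjes. Opinion dynamics on dense dynamic random graphs. arXiv:2410.14618.

[13] S. Athreya, F. den Hollander, A. Röllin. Co-evolving vertex and edge dynamics in dense graphs. arXiv:2504.06493.

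[14] G. Zschaler et al. Early fragmentation in the adaptive voter model on directed networks. arXiv:1110.1336.

[15] X. Wang, B. Wu. Opinion dynamics on biased dynamical networks: beyond rare opinion updating. arXiv:2404.02913.

[16] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* 35 (1964), 876.

[17] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975), 100.
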